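\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,times,fullpage}

\newcommand{\Sim}{\textsf{Sim}}
\newcommand{\supp}{\textsf{supp}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\head}[1]{\vspace{1ex}\noindent\textbf{#1}}
\newcommand{\qed}{\hfill\ensuremath{\Box}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{The Exact Threshold for Robust De-anonymization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many imprecisely known attributes an adversary needs in order to reconstruct a person's record from an arbitrary database of $N$ records. If each value is known up to similarity $1-\epsilon$, the worst-case threshold for achieving similarity $(1-\epsilon)\tau$ is $(1+o(1))\ln N/I(\tau)$, for an explicit function $I$. Above the threshold, our algorithm succeeds for every database, target and attribute similarity measure. Below it, there are databases on which every algorithm fails. Our algorithm assembles a new record, and in the worst case it needs strictly less information than any attack that selects a published one.

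For an adversary who knows the size of the target record, we also find the exact threshold when a constant fraction of the background knowledge is wrong, and the critical fraction at which reconstruction breaks down.
\end{abstract}

\section{Introduction}

A database of ratings, purchases or visits does not become anonymous when the names are deleted. Someone who knows a few of a person's entries can use the published rows to infer the rest. Narayanan and Shmatikov~\cite{NS} demonstrated this on the Netflix Prize data, and supported the demonstration with a theorem about arbitrary databases of $N$ records. Their Theorem~1 states that $\ln(N/\epsilon)/\ln\frac1{1-\delta}$ random attributes of the target, each known up to similarity $1-\epsilon$, yield a record with similarity $1-\epsilon-\delta$ to the target.

The proof has two gaps. Two values that are close to the same observation need not be equally close to each other, and a candidate may have many attributes that the target lacks. Merener~\cite{Merener} obtained a valid theorem by assuming a triangle inequality and selecting the candidate with the smallest support. This pays for the imprecision twice, and it leaves open how much background knowledge is really needed.

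\head{Our contributions.}
We first prove the optimal form of the Narayanan--Shmatikov theorem (section~\ref{general}). For $0<\tau<1$, let
\begin{equation}\label{rate}
I(\tau)=
\begin{cases}
(1-\tau)\ln(1+1/\tau) & \text{if } \tau\ge 1/(e-1),\\[.5ex]
\ln(1+1/\tau)-(1+\tau)/e & \text{if } \tau\le 1/(e-1).
\end{cases}
\end{equation}
We reach similarity $(1-\epsilon)\tau$ from $(1+o(1))\ln N/I(\tau)$ attributes. Compared with the smallest-support rule, we need no triangle inequality, we replace the factor $1-2\epsilon$ by $1-\epsilon$, and we use fewer attributes for every $\tau$, even when $\epsilon=0$. The algorithm knows neither the size of the target record nor how the values were perturbed. We do assume that the perturbation does not depend on which attributes are sampled.

Second, we allow a fraction $\eta$ of the background knowledge to be wrong, in its values or in its columns (section~\ref{errors}). Given the size of the target record, $(1+o(1))\ln N/I(\tau,\eta)$ entries suffice, where the rate $I(\tau,\eta)$, defined in~\eqref{rate2}, is positive exactly when
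\begin{equation}\label{breakdown}
\eta<\frac{(1-\tau)(3+\tau)}{(1+\tau)(3-\tau)}.
\end{equation}

Third, we show that both leading constants are optimal (section~\ref{lower}). With any smaller constant, there are databases on which the success probability of every algorithm tends to zero. In particular, no algorithm attains the bound originally stated in~\cite{NS}. We also show that no attack that outputs a published record attains the rate $I(\tau)$.

\section{Related work}\label{related}

The closest work is Merener's~\cite{Merener}. He gives examples on which the algorithm analyzed in~\cite{NS} fails, and proves de-anonymization results for the smallest-support rule when $1-\Sim$ is a pseudometric. In our notation, that rule is analyzed as follows. Suppose a candidate is no larger than the target and is $(1-2\epsilon)$-similar to it on a fraction $a$ of the target's attributes. Its similarity to the target is then at least $(1-2\epsilon)a/(2-a)$, and it is consistent with $m$ observations with probability at most $a^m$. Hence
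\begin{equation}\label{select}
m=\ln(N/\beta)\Big/\ln\frac{1+\tau}{2\tau}
\end{equation}
attributes give similarity $(1-2\epsilon)\tau$ with probability $1-\beta$. Unlike ours, this argument permits the perturbation to depend on the whole sample. Datta, Sharma and Sinha~\cite{DSS} analyze a variant of the weighted scoring attack of~\cite{NS}, under conditions on the database and the auxiliary information. Our question concerns the worst case over all databases.

Two learning problems are closely related. Cohen, Mansour, Moran and Shao~\cite{CMMS} learn sets from uniform positive examples, with precision and recall losses $O(\ln(N/\beta)/m)$ for a class of size $N$. Joshi \emph{et al.}~\cite{Joshi} learn from demonstrations when many answers are correct, with a mistake bound of $\log_2N$. This corresponds to imprecise values without a triangle inequality, on a known support. We borrow their idea of increasing the weight of candidates that the current prediction serves badly, which is related to earlier work of Syed and Schapire~\cite{SS}. These results have the logarithmic dependence on $N$, but do not determine the thresholds found here. An advantage for outputs outside the candidate class is also known in density estimation~\cite{BKM}.

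Several of our tools are standard. Charging prediction errors to the information gained by a Bayesian mixture follows Haussler, Kearns and Schapire~\cite{HKS}, and averaging successive predictions is the usual online-to-batch conversion. We use the optimality condition for log-optimal portfolios~\cite{CT}, logarithmic truncation in the manner of Catoni~\cite{Catoni}, the linearization of a ratio objective~\cite{Dinkelbach}, and the likelihood-ratio method for coding converses~\cite{VH}. We prove the forms that we need.

\section{Model}\label{model}

\noindent\textbf{Database and similarity.}
A database $D$ has $N$ rows and $M$ columns. Each cell holds a value from a finite set $X$ or the null symbol $\perp$. The support $\supp(r')$ of a row $r'$ is its set of non-null columns, and $n_{r'}=|\supp(r')|\ge1$. The measure $\Sim\colon X\times X\to[0,1]$ is symmetric and satisfies $\Sim(v,v)=1$, but is otherwise arbitrary. Any pair involving $\perp$ has similarity $0$. As in~\cite{NS},
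\[
\Sim(r,s)=\frac{\sum_i\Sim(r_i,s_i)}{|\supp(r)\cup\supp(s)|}.
\]
Fix $0\le\epsilon<1$. A value $y$ \emph{matches} $v$ if $\Sim(y,v)\ge1-\epsilon$. An \emph{entry} is a column--value pair $(i,y)$, and it matches a row $r'$ if $y$ matches $r'_i$.

\head{Adversary model.}
The target is a row $r$ of $D$, with $R=\supp(r)$ and $n=|R|$. The adversary knows $D$, $\Sim$ and $\epsilon$, and receives $m\le n$ entries $(i_1,y_1),\dots,(i_m,y_m)$. We consider two kinds of auxiliary information.

\begin{itemize}
\item \emph{Imprecise information.} For each $i\in R$, an arbitrary value $\tilde r_i$ matching $r_i$ is fixed, possibly at random. The columns $i_1,\dots,i_m$ are then drawn uniformly from $R$ without replacement, and $y_j=\tilde r_{i_j}$. This covers exact values, generalized values and independent noise within the tolerance.

\item \emph{Information with error rate $\eta<1$.} The entries are independent and identically distributed. With probability $1-\eta$ an entry is \emph{correct}: its column $i$ is uniform in $R$, and its value has an arbitrary distribution on the values matching $r_i$. Otherwise the entry comes from an arbitrary distribution. All these distributions may depend on $D$ and $r$.
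\end{itemize}

\head{Privacy breach.}
We measure success as in Definition~2 of~\cite{NS}.

\begin{definition}
An algorithm $(\theta,\omega)$-deanonymizes $r$ if it outputs $s\in(X\cup\{\perp\})^M$ such that $\Pr[\Sim(r,s)\ge\theta]\ge\omega$.
\end{definition}

In~\cite{NS} the target is a uniformly random row. Our upper bounds hold for every target. Our lower bounds hold for a uniformly random target, even if the algorithm knows how the auxiliary information is generated.

\head{Rate functions.}
For $0<\tau<1$, put
\begin{equation}\label{lambda}
K=1+1/\tau,\qquad L=\ln K,\qquad \lambda=\max_{x\ge1}x(L-\ln x).
\end{equation}
The unique maximizer is $x=\max(1,K/e)<1/\tau$, and~\eqref{rate} says that $I(\tau)=L-\lambda\tau$. For $0\le\nu\le1$, let $\psi_\nu(x)=\ln(\nu+(1-\nu)x)$. With the convention $0\ln0=0$, define
\begin{align}
\Phi_\tau(x,\nu)&=\eta\ln\nu+(1-\eta)\big[\tau x\,\psi_\nu(x)+(1-\tau x)\,\psi_\nu(1+1/\tau)\big],\notag\\
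I(\tau,\eta)&=\min_{1\le x\le1/\tau}\ \max_{0\le\nu\le1}\ \Phi_\tau(x,\nu).\label{rate2}
\end{align}
If $\eta=0$, the maximum is at $\nu=0$, so $I(\tau,0)=I(\tau)$. If $\eta>0$, we may restrict $\nu$ to $[K^{-1/\eta},1]$, because $\Phi_\tau\le\eta\ln\nu+L$ and $\Phi_\tau(x,1)=0$. In both cases $\max_\nu\Phi_\tau(x,\nu)$ is continuous in $(\tau,x)$. Since $\Phi_\tau$ is convex in $x$ and concave in $\nu$, the minimax theorem lets us exchange the minimum and the maximum in~\eqref{rate2}.

By concavity, $I(\tau,\eta)>0$ if and only if
\[
\partial_\nu\Phi_\tau(x,1)=\eta-(1-\eta)\big[\tau x^2-(1+\tau)x+1/\tau\big]
\]
is negative for all $x\in[1,1/\tau]$. The bracket has minimum $(1-\tau)(3+\tau)/(4\tau)$, at $x=K/2$. This gives~\eqref{breakdown}.

\section{De-anonymization algorithm}\label{algorithm}

Throughout, $0<\beta\le1/3$ is the allowed failure probability, $z_+=\max(z,0)$, and
\[
\gamma=\sqrt{\frac{\ln(m/\beta)}m},\qquad \ell(z)=\frac{\ln(1+\gamma z)}\gamma.
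\]
Note that $e^{-\gamma^2m}=\beta/m$ and $\gamma^{-2}\le m$. Both of our algorithms follow one template.

\begin{enumerate}
\item Keep a weight on each row, and update the weights as the entries are read.
\item At each step, turn the weights into a guess, possibly null, for every column.
\item Independently for each column, output the guess made at a uniformly random step.
\end{enumerate}

\head{Algorithm 1 (imprecise information).}
For a distribution $\pi$ on $X$, let $\pi[v]$ be the probability that a value drawn from $\pi$ matches $v$. Start with $w_1(r')=1/N$. Rows of weight zero are omitted from all sums.

\begin{itemize}
\item \emph{Weights.} At step $j=1,\dots,m$, compute for each column
\[
q_j(i)=\sum_{r':\,i\in\supp(r')}\frac{w_j(r')}{n_{r'}},
\qquad
\pi_{j,i}\in\arg\max_\pi\sum_{r':\,i\in\supp(r')}\frac{w_j(r')}{n_{r'}}\ln\pi[r'_i].
\]
Then read $(i,y)=(i_j,y_j)$. A row that it does not match gets weight $0$. A row that it matches gets weight
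\[
w_{j+1}(r')=\frac{w_j(r')}{n_{r'}\,q_j(i)\,\pi_{j,i}[r'_i]}.
\]

\item \emph{Scale.} A \emph{scale} is an integer power $k$ of $1+\gamma$ in $[1,2M]$. For each scale, let
\[
f_j(i)=\min\Big(1,\frac{kq_j(i)}{\lambda\tau}\Big),\qquad
\xi_j(i)=\big(kq_j(i)-\lambda\tau\big)_+.
\]
Choose the largest scale that passes the following test, and fail if none does:
\begin{equation}\label{test}
\frac1m\sum_j\ell\big(\xi_j(i_j)\big)\le\frac1{mk}\sum_j\sum_i\xi_j(i)+3\gamma.
\end{equation}

\item \emph{Output.} Independently for each column $i$, pick $j$ uniformly. With probability $f_j(i)$ draw $s_i$ from $\pi_{j,i}$, and otherwise set $s_i=\perp$.
\end{itemize}

The scale stands in for the unknown size $n$. The test need not estimate $n$ accurately. We will show that every scale $k\ge n$ that passes it gives a good output.

\head{Algorithm 2 (information with errors).}
The algorithm takes a bound $k\ge n$, and parameters $\nu$ and $\kappa$ that are fixed in section~\ref{errors}. Start with the uniform distribution $w$ on the rows with at most $k$ attributes. Run $T=\lfloor(1-3\gamma)m/\gamma\rfloor$ rounds of the following two steps.

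\begin{itemize}
\item \emph{Guess.} Let $p_i$ be the weight of the rows that are non-null in column $i$, and let $h_i$ be the largest weight matched by a single entry $(i,y)$. The guess $s'$ has a maximizing $y$ in column $i$ if $h_i>\tau(1-p_i)$, and is null there otherwise. Put $a_i=(h_i-\tau(1-p_i))_+/p_i\in[0,1]$, with $a_i=0$ if $p_i=0$.

\item \emph{Update.} With probability $\gamma$, read the next entry, failing if none is left. If it matches total weight $h>0$, multiply the weights of the matched rows by $\nu+(1-\nu)/h$ and all other weights by $\nu$. If $h=0$, change nothing. With the remaining probability $1-\gamma$, read nothing and multiply each $w(r')$ by $1+\gamma u(r')$, where
\[
u(r')=\frac\kappa k\Big(\sum_{i\in\supp(r')}a_i-Z(r',s')\Big).
\]
\end{itemize}
The output is assembled from the $T$ guesses by step~3 of the template. The score $Z$ used here is
\[
Z(r',s)=A(r',s)-\tau B(r',s),
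\]
where $A(r',s)$ counts the columns in which $s_i$ matches $r'_i$, and $B(r',s)=|\supp(s)\setminus\supp(r')|$.

This score is also the basis of both analyses. Since $\Sim(r,s)\ge(1-\epsilon)A/(n+B)$, for $0<\tau'\le\tau$ we have
\begin{equation}\label{linear}
Z(r,s)\ge\tau'n\quad\Longrightarrow\quad\Sim(r,s)\ge(1-\epsilon)\tau'.
\end{equation}

\begin{lemma}\label{round}
Let $0\le\tau\le1$ and $\gamma\le1$. If the columns of $s$ are independent and $Z=Z(r,s)$ has $E[Z]\ge0$, then $Z\ge E[Z]-3\gamma n$ except with probability at most $\beta/m$.
\end{lemma}

\noindent{\bf Proof.}
The variable $Z$ is a sum of independent terms in $[-1,1]$. Their second moments add up to $E[A]+\tau^2E[B]\le2E[A]\le2n$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we get $E[e^{-\gamma Z}]\le e^{-\gamma E[Z]+2\gamma^2n}$. By Markov's inequality, the failure probability is at most $e^{-\gamma^2n}\le\beta/m$. \qed

\subsection{Analysis: general case}\label{general}

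\begin{theorem}\label{main}
Let $0<\tau<1$, let $\lambda$ be as in~\eqref{lambda}, and suppose that
\[
m\,I(\tau)\ \ge\ \ln N+(4+9\lambda)\sqrt{m\ln(m/\beta)}.
\]
For every database, attribute similarity measure and target $r$, Algorithm~1 $((1-\epsilon)\tau,\,1-\beta)$-deanonymizes $r$ from $m$ entries of imprecise information.
\end{theorem}

\noindent{\bf Proof.}
Since $I(\tau)\le L\le\lambda$, the hypothesis implies $\gamma\le1/9$ and hence $m\ge81$. Condition on $\tilde r$. Then $q_j$ and the $\pi_{j,i}$ are determined by $i_1,\dots,i_{j-1}$. The objective defining $\pi_{j,i}$ is finite at the uniform distribution, so all denominators in the update are positive. Every entry matches the target, whose weight therefore stays positive.

For $i\in R$, let $g_j(i)=\pi_{j,i}[r_i]$. For a sequence $\varphi=(\varphi_j)$ of nonnegative functions of the column, write
\[
\av\varphi=\frac1m\sum_j\varphi_j(i_j),\qquad
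\|\varphi\|_R=\frac1m\sum_j\sum_{i\in R}\varphi_j(i),\qquad
\|\varphi\|=\frac1m\sum_j\sum_{i=1}^M\varphi_j(i).
\]
We need three lemmas. The first describes the weights.

\begin{lemma}\label{weights}
{\rm(a)} $\sum_iq_j(i)\le1$ for every $j$.
{\rm(b)} $\av{\ln(nqg)}\ge-(\ln N)/m$.
{\rm(c)} If $i\in\{i_1,\dots,i_{j-1}\}$, then $g_j(i)=1$ and $q_j(i)=\max_{i'}q_j(i')$.
\end{lemma}

At the maximizer $\pi_{j,i}$, the derivative of the objective toward the point mass at any $y$ is nonpositive. That is,
\[
\sum_{r'\text{ matched by }(i,y)}\frac{w_j(r')}{n_{r'}\,\pi_{j,i}[r'_i]}\le q_j(i).
\]
So the weights sum to at most $1$ after every update. This gives (a), because $\sum_iq_j(i)=\sum_{r'}w_j(r')$. It also gives (b), because
\[
1\ge w_{m+1}(r)=\frac1N\prod_j\frac1{n\,q_j(i_j)\,g_j(i_j)}.
\]
For (c), the entry $(i,\tilde r_i)$ matches every row of positive weight. All these rows contribute to $q_j(i)$, which is therefore maximal. The point mass at $\tilde r_i$ gives the objective its largest possible value, $0$, so $\pi_{j,i}[r'_i]=1$ for all these rows. This proves Lemma~\ref{weights}.

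\begin{lemma}\label{conc}
Suppose that each $\varphi_j\ge0$ is determined by $i_1,\dots,i_{j-1}$ and attains its maximum over $R$ at each of these columns. Then $\av{\ell(\varphi)}\le\|\varphi\|_R/n+2\gamma$ except with probability at most $(\beta/m)^2$. If $\varphi\le1$, this inequality implies $\av\varphi\le\|\varphi\|_R/n+3\gamma$.
\end{lemma}

Deleting maximal terms cannot raise an average. Hence the conditional mean of $\varphi_j(i_j)$, given the past, is at most $\frac1n\sum_{i\in R}\varphi_j(i)$. It follows that
\[
\prod_j\big(1+\gamma\varphi_j(i_j)\big)\exp\Big(-\frac\gamma n\sum_{i\in R}\varphi_j(i)\Big)
=\exp\Big(\gamma m\big(\av{\ell(\varphi)}-\|\varphi\|_R/n\big)\Big)
\]
has mean at most $1$. Markov's inequality gives the first claim of Lemma~\ref{conc}. The second follows from $\ell(z)\ge z-\gamma/2$ on $[0,1]$. By Lemma~\ref{weights}(c), the lemma applies to $g$ and, at any fixed scale, to $\xi$, $f$ and $fg$.

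\begin{lemma}\label{point}
Let $p>0$, $0<z\le1$, $f=\min(1,p/(\lambda\tau))$ and $\xi=(p-\lambda\tau)_+$. Then
\[
\lambda fz+\lambda\tau f+\ell(\xi)\ge1+L+\ln(pz)-\gamma.
\]
\end{lemma}

If $p\le\lambda\tau$, the left side equals $pz/\tau+p\ge Kpz\ge1+\ln(Kpz)$. Otherwise $f=1$. Taking $x=1/z$ in~\eqref{lambda} gives $\lambda z\ge L+\ln z$, and $\ell'\le1$ gives $\lambda\tau+\ell(\xi)\ge\ell(p)$. By the weighted AM--GM inequality, $1+\gamma p\ge(1-\gamma)^{-(1-\gamma)}p^\gamma$, so $\ell(p)\ge\ln p+1-\gamma$. Adding these bounds proves Lemma~\ref{point}.

\vspace{1ex}
We return to the theorem. Let $k_0$ be the least scale that is at least $n$. Apply Lemma~\ref{conc} to $\xi$ at scale $k_0$, and to $f$ and $fg$ at every scale in $[n,n/\gamma]$. There are at most $1+\frac2\gamma\ln\frac1\gamma\le\gamma^{-2}\le m$ such scales. All the conclusions thus hold except with probability $(2m+1)(\beta/m)^2$, and we assume that they do.

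At every scale, $\lambda\tau f_j+\xi_j=kq_j$, so Lemma~\ref{weights}(a) gives
\begin{equation}\label{budget}
\lambda\tau\|f\|+\|\xi\|\le k.
\end{equation}
At scale $k_0\le(1+\gamma)n$, we therefore have $\av{\ell(\xi)}\le\|\xi\|/n+2\gamma\le\|\xi\|/k_0+3\gamma$. So $k_0$ passes the test, and the chosen scale is $k=\rho n$ for some $\rho\ge1$.

Now work at the chosen scale. Apply Lemma~\ref{point} with $p=kq_j(i_j)$ and $z=g_j(i_j)/\rho$, and average over $j$. Since $pz=nq_j(i_j)g_j(i_j)$, Lemma~\ref{weights}(b) and the hypothesis on $m$ give
\[
\frac\lambda\rho\av{fg}+\lambda\tau\av f+\av{\ell(\xi)}
\ \ge\ 1+L-\frac{\ln N}m-\gamma
\ \ge\ 1+\lambda\tau+(3+9\lambda)\gamma.
\]
By~\eqref{test} and~\eqref{budget}, $\av{\ell(\xi)}\le1-\lambda\tau\|f\|/k+3\gamma$. Substituting and dividing by $\lambda$, we obtain
\begin{equation}\label{key}
\av{fg}-\frac{\tau\|f\|}n\ \ge\ \rho\,\big[\tau(1-\av f)+9\gamma\big].
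\end{equation}
The left side is at most $1$ and the bracket is at least $9\gamma$. Hence $\rho\le1/\gamma$, and the chosen scale is one of those to which we applied Lemma~\ref{conc}. Since the bracket is positive, we may also replace $\rho$ by $1$ in~\eqref{key}. Taking expectations over the output step alone,
\[
E[Z(r,s)]=\|fg\|_R+\tau\|f\|_R-\tau\|f\|
\ \ge\ n\big(\av{fg}+\tau\av f-6\gamma\big)-\tau\|f\|
\ \ge\ (\tau+3\gamma)n.
\]
Lemma~\ref{round} and~\eqref{linear} complete the proof. The total failure probability is at most $(2m+1)(\beta/m)^2+\beta/m\le\beta$. \qed

\vspace{1ex}
For fixed $\tau$ and $\beta$, the theorem requires $m=\ln N/I(\tau)+O(\sqrt{\ln N\ln\ln N})$. The rate in~\eqref{select} is $L-\ln2$, while ours is $L-\lambda\tau$. Ours is always larger: in the first case of~\eqref{rate}, $\lambda\tau=\tau\ln(1+1/\tau)<\ln2$, and in the second, $\lambda\tau=(1+\tau)/e\le1/(e-1)<\ln2$.

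The same weights recover the sample size stated in~\cite{NS}, for any attribute similarity measure, if spurious attributes are not penalized.

\begin{corollary}
Let $0<\delta<1$ and $m\ge\ln(N/\beta)/\ln\frac1{1-\delta}$. Run Algorithm~1 without the scale step, taking $f\equiv1$. With probability at least $1-3\beta$,
\[
\frac1n\sum_{i\in R}\Sim(r_i,s_i)\ge(1-\epsilon)(1-\delta-6\gamma).
\]
\end{corollary}

\noindent{\bf Proof.}
We may assume $\gamma\le1$. By Lemma~\ref{weights}(a,c), each $nq_j(i_j)$ has conditional mean at most $1$. Their product is therefore at most $1/\beta$ with probability at least $1-\beta$. In that case Lemma~\ref{weights}(b) and the AM--GM inequality give $\av g\ge(\beta/N)^{1/m}\ge1-\delta$. Apply Lemma~\ref{conc} to $g$, and then Lemma~\ref{round} with $\tau=0$. \qed

\subsection{Analysis: mistakes in the auxiliary information}\label{errors}

A single wrong entry can eliminate the target in Algorithm~1. Algorithm~2 only discounts the rows that an entry fails to match. Between entries, it shifts weight toward the rows that its guess serves worse than the votes $a_i$ predict.

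\begin{theorem}\label{robust}
Let $\tau$ and $\eta$ satisfy~\eqref{breakdown}. There are $\nu$, $\kappa$ and $C$, depending only on $\tau$ and $\eta$, with the following property. Suppose that
\[
m\,I(\tau,\eta)\ \ge\ \ln N+C\sqrt{m\ln(m/\beta)}.
\]
For every database, attribute similarity measure and target $r$, Algorithm~2, given $k\ge n$ and $m$ entries with error rate $\eta$, $((1-\epsilon)\tau',\,1-\beta)$-deanonymizes $r$, where $\tau'=\tau-(k-n)/n$.
\end{theorem}

\noindent{\bf Proof.}
We may assume $\tau'>0$. Write $I=I(\tau,\eta)>0$. By the minimax theorem, there is a $\nu$ with $\min_x\Phi_\tau(x,\nu)=I$. Necessarily $\nu<1$, and $\nu>0$ if $\eta>0$. Set
\[
\psi=\psi_\nu,\qquad\Lambda=\psi(K),\qquad
\mu=\max_{1\le x\le1/\tau}x(\Lambda-\psi(x)),\qquad\kappa=(1-\eta)\mu.
\]
Then $\mu\ge\Lambda>0$, and
\begin{equation}\label{dual}
I=\eta\ln\nu+(1-\eta)\Lambda-\kappa\tau.
\end{equation}
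By concavity of $\psi$, the derivative of $x(\Lambda-\psi(x))$ is at most $(K-2x)\psi'(x)$. Since $K/2\le1/\tau$, the number $\mu$ is also the maximum over all $x\ge1$.

\begin{lemma}\label{column}
If $0<h\le p\le1$ and $a=(h-\tau(1-p))_+/p$, then $\psi(1/h)\ge\Lambda-\mu a$.
\end{lemma}

If $h\le1/K$, then $\psi(1/h)\ge\Lambda$. Otherwise $h-\tau(1-p)\ge h-\tau(1-h)>0$, so $a=\tau+(h-\tau)/p$. This is monotone in $p\in[h,1]$, and it suffices to check the endpoints. For $p=1$ we have $a=h$, and the claim follows from the definition of $\mu$ with $x=1/h$. For $p=h$ we have $a=1+\tau-\tau x$, where $x=1/h\in[1,K]$. The claim then says that the concave function $\psi$ lies above a linear function. This holds at $x=1$ because $\mu\ge\Lambda$, and at $x=K$ with equality. Lemma~\ref{column} follows.

\vspace{1ex}
Below, implied constants depend only on $\tau$ and $\eta$, and not on $C$. The hypothesis gives $\gamma\le I/C$, so a large $C$ makes $\gamma$ as small as we need.

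We first check that $w$ remains a probability distribution. Reading an entry clearly preserves this. For the other update,
\[
\sum_{r'}w(r')Z(r',s')=\sum_i\big(h_i-\tau(1-p_i)\big)_+=\sum_ip_ia_i,
\]
so $\sum_{r'}w(r')u(r')=0$. Every column of $\supp(s')$ has $p_i\ge h_i>\tau(1-p_i)$, and hence $p_i>1/K$. As $\sum_ip_i\le k$, the guess has at most $Kk$ attributes. Thus $-2k\le Z(r',s')\le k$ and $|u(r')|\le3\kappa$, so the factors $1+\gamma u(r')$ are positive.

For the analysis, give the algorithm an unlimited supply of entries. The number that it reads is binomial with mean at most $(1-3\gamma)m$. It exceeds $m$ with probability at most
\[
\exp\big((1-3\gamma)m(e^\gamma-1)-\gamma m\big)\le e^{-2\gamma^2m}=(\beta/m)^2.
\]

For each round, define
\[
Y=\begin{cases}
\Lambda-\mu a_i&\text{if a correct entry in column $i$ is read},\\
\ln\nu&\text{if any other entry is read},\\
\ln(1+\gamma u(r))&\text{if nothing is read}.
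\end{cases}
\]
The round changes $\ln w(r)$ by at least $Y$. In the first case this follows from Lemma~\ref{column}, because the entry matches $r$ and matches total weight at most $h_i$. The other two cases are immediate. Since $w(r)$ starts at $1/N$ or more and never exceeds $1$, we have $\sum Y\le\ln N$.

Given the past, $|Y|=O(1)$ and $E[Y^2]=O(\gamma)$. By~\eqref{dual} and $\sum_{i\in R}a_i\le n$,
\begin{align*}
E[Y]&=\gamma\Big[I+\kappa\tau-\frac\kappa n\sum_{i\in R}a_i+u(r)\Big]+O(\gamma^2)\\
&\ge\gamma\Big[I+\frac\kappa k\big(\tau k-(k-n)-Z(r,s')\big)\Big]-O(\gamma^2).
\end{align*}
Also $E[e^{-\gamma Y}]\le\exp(-\gamma E[Y]+O(\gamma^3))$, again given the past. Multiply these bounds over the $T\le m/\gamma$ rounds and apply Markov's inequality. Except with probability $e^{-\gamma^2m}=\beta/m$, the sum $\sum Y$ falls short of the sum of its conditional means by at most $O(\gamma m)$. If $\bar Z$ is the average of $Z(r,s')$ over the rounds, then
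\[
mI-C\gamma m\ \ge\ \ln N\ \ge\ \gamma T\Big[I+\frac\kappa k\big(\tau k-(k-n)-\bar Z\big)\Big]-O(\gamma m).
\]
Since $m-O(\gamma m)\le\gamma T\le m$, a large enough $C$ forces
\[
\bar Z\ \ge\ \tau k-(k-n)+3\gamma k\ \ge\ (\tau'+3\gamma)n.
\]
The score is additive over columns, so the output has $E[Z(r,s)]=\bar Z$. Lemma~\ref{round} and~\eqref{linear} complete the proof, with failure probability at most $(\beta/m)^2+2\beta/m\le\beta$. \qed

\vspace{1ex}
It is thus enough to know $n$ within a factor $1+o(1)$. Some knowledge of $n$ is necessary for this theorem. The pair $\tau=1/4$, $\eta=1/2$ satisfies~\eqref{breakdown}. Take two rows of sizes $n$ and $n^2$, and let the wrong entries for each be distributed like the correct entries for the other. The two targets then give identically distributed information. An output with similarity $\theta$ to both would need $\theta n^2\le|\supp(s)|\le n/\theta$, which is impossible for large $n$.

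\section{Case study: the hardest databases}\label{lower}

We now construct databases on which Theorems~\ref{main} and~\ref{robust} are tight. They have two types of columns. Everyone has the columns of the first type, whose values behave like dates compared within a tolerance window. The columns of the second type are just rare enough that guessing them does not pay.

\begin{theorem}\label{converse}
Fix $0\le\epsilon<1$, $0<\tau<1$, $0\le\eta<1$ and $c>0$ with $c\,I(\tau,\eta)<1$. Let $m=\lfloor c\ln N\rfloor$. There are a fixed pair $(X,\Sim)$ and, for each $N$, a database with $N$ rows of equal support size and a source of information with error rate $\eta$, such that every algorithm has
\[
\Pr[\Sim(r,s)\ge(1-\epsilon)\tau]=o(1)\qquad(N\to\infty)
\]
for a uniformly random target. For $\eta=0$, the same holds with imprecise information.
\end{theorem}

\noindent{\bf Proof.}
By continuity, we can choose a rational $\sigma\in(0,\tau)$ and a ratio of odd integers $x\in[1,1/\sigma)$ such that $J=\max_\nu\Phi_\sigma(x,\nu)<1/c$. Put
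\[
\alpha_1=\sigma x,\qquad\alpha_2=1-\sigma x,\qquad h_1=1/x,\qquad h_2=\sigma/(1+\sigma).
\]

\emph{The database.}
Take a large odd $d$ such that $d/x$ is an odd integer. Let $X$ be the disjoint union of two copies $X_1,X_2$ of $\mathbb Z_d$. Two distinct values have similarity $1-\epsilon$ if both lie in $X_2$, or if both lie in $X_1$ at cyclic distance at most $(d/x-1)/2$. All other distinct values have similarity $0$.

Let $\mathcal L_1$ be uniform on $X_1$. Let $\mathcal L_2$ be uniform on $X_2$ with probability $h_2$, and null otherwise. Use $\alpha_1n$ columns of type~1 and $\alpha_2n/h_2$ columns of type~2. Among the columns of type $t$, let each vector of $N$ cells occur with relative frequency exactly equal to its probability under $\mathcal L_t^{\otimes N}$. All these probabilities are rational, so this is possible for a suitable $n\ge m^3$. Every row has $\alpha_tn$ attributes of type $t$, and $M\le n/h_2$.

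\begin{lemma}\label{list}
For suitable $d$ and $b$, independent of $N$, every record $s$ has similarity at least $(1-\epsilon)\tau$ to fewer than $b$ rows.
\end{lemma}

Define the payoff of a guess $y$ against a cell $v$ to be $-\sigma$ if $v=\perp$ and $y\ne\perp$, and $\Sim(v,y)/(1-\epsilon)$ otherwise. If $\Sim(r',s)\ge(1-\epsilon)\tau$, then the total payoff of $s$ against $r'$ is at least $\tau(n+B)-\sigma B\ge\tau n$, where $B=B(r',s)$.

Let $\zeta=1/(1-\epsilon)$, which bounds all payoffs in absolute value. Against $\mathcal L_1$, every guess has mean payoff at most $h_1+\zeta/d$. Against $\mathcal L_2$, every guess has mean payoff at most $\zeta/d$, because $h_2=\sigma(1-h_2)$. Now fix any $b$ rows. In a random column of type $t$, their cells are independent samples from $\mathcal L_t$. By the Cauchy--Schwarz inequality, the empirical distribution of these cells is at expected $L^1$ distance at most $\sqrt{(d+1)/b}$ from $\mathcal L_t$. For every $s$, the total payoff averaged over the $b$ rows is therefore at most
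\[
\alpha_1h_1n+\frac{\zeta n}{h_2}\Big(\frac1d+\sqrt{\frac{d+1}b}\Big).
\]
Since $\alpha_1h_1=\sigma<\tau$, this is less than $\tau n$ if we take first $d$ and then $b$ large. This proves Lemma~\ref{list}.

\vspace{1ex}
\emph{The auxiliary information.}
An entry has type $t$ if its column has type $t$ and its value lies in $X_t$. Exactly a fraction $h_t$ of these entries match any given row. Let a correct entry consist of a uniform column of $R$ and a uniform matching value. It has type $t$ with probability $\alpha_t$, and given its type it is uniform among the matching entries. Define
\[
\eta_t=(1-\eta)\,\alpha_t\,\frac{\nu(1-h_t)}{1-\nu+\nu h_t},
\]
and choose $\nu\in[0,1]$ so that $\eta_1+\eta_2=\eta$. If there is no such $\nu$, then $\eta_1+\eta_2<\eta$ at $\nu=1$. In that case take $\nu=1$ and lower $\eta$ until equality holds. This is allowed, because a source with a smaller error rate is also a source with the original one. With probability $\eta_t$, the source emits a uniform entry of type $t$ that does not match $r$.

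Let $P_r$ be the resulting law of an entry. Let $Q$ choose type $t$ with probability
\[
(1-\eta)\alpha_t+\eta_t=\frac{(1-\eta)\alpha_t}{1-\nu+\nu h_t},
\]
and then choose a uniform entry of that type. The law $Q$ does not depend on $r$. The ratio $P_r/Q$ equals $\nu+(1-\nu)/h_t$ on matching entries of type $t$, and $\nu$ on the others. Under $P_r$, its logarithm therefore takes finitely many values, with a law that depends on neither $r$ nor $N$. Its mean is $\Phi_\sigma(x,\nu)$, or $0$ if we lowered $\eta$. In both cases the mean is at most $J$.

\emph{The success probability.}
Fix $J<J'<1/c$. By the law of large numbers, the likelihood ratio of the $m$ entries is at most $e^{mJ'}$ with probability $1-o(1)$. By Lemma~\ref{list}, any algorithm succeeds with probability at most
\begin{equation}\label{change}
o(1)+\frac{e^{mJ'}}N\sum_r\Pr_{Q^{\otimes m}}\big[\Sim(r,s)\ge(1-\epsilon)\tau\big]
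\ \le\ o(1)+bN^{cJ'-1}=o(1).
\end{equation}

For imprecise information, choose the $\tilde r_i$ independently and uniformly among the matching values. The law of the $m$ entries is then within total variation distance $m^2/n=o(1)$ of the law above with $\eta=0$. \qed

\head{Can the original bound be attained by another algorithm?}
It cannot. Since $x=1/\tau$ is not the maximizer in~\eqref{lambda}, we have $I(\tau)<\ln(1/\tau)$. Fix $0<\delta<1$ and write $1-\epsilon-\delta=(1-\epsilon)\tau$. By continuity, $I(\tau)<\ln\frac1{1-\delta}$ for all sufficiently small $\epsilon>0$. With the number of attributes stated in Theorem~1 of~\cite{NS}, every algorithm then has success probability $o(1)$ on the databases of Theorem~\ref{converse}.

\head{Is it necessary to assemble a new record?}
It is. The constant in~\eqref{select} is the best possible for attacks that select a row, however they score the candidates.

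\begin{theorem}\label{proper}
For imprecise information and algorithms that output a row of $D$, the conclusion of Theorem~\ref{converse} holds whenever $c\ln\frac{1+\tau}{2\tau}<1$.
\end{theorem}

\noindent{\bf Proof.}
Choose a rational $h<2\tau/(1+\tau)$ with $c\ln(1/h)<1$. Repeat the construction with $\eta=0$, using only columns of type~2, with density $h$. Two different rows have similarity $(1-\epsilon+\epsilon/d)\,h/(2-h)$, which is below $(1-\epsilon)\tau$ for large $d$. Each permitted output thus succeeds for only one target. The likelihood ratio is at most $h^{-m}$, so as in~\eqref{change} the success probability is at most $h^{-m}/N+o(1)=o(1)$. \qed

\vspace{1ex}
The table gives the coefficient of $\ln N$ in the number of attributes needed for similarity $\tau$, in the limit $\epsilon\to0$.

\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
&$\tau=0.5$&$\tau=0.75$&$\tau=0.9$&$\tau=1-\delta,\ \delta\to0$\\ \hline
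Best attack that selects a row&2.47&6.49&18.50&$\sim2/\delta$\\ \hline
Algorithm 1 (optimal)&1.83&4.72&13.38&$\sim1/(\delta\ln2)$\\ \hline
Stated in~\cite{NS} (unattainable)&1.44&3.48&9.49&$\sim1/\delta$\\ \hline
\end{tabular}
\end{center}

For $0<\epsilon\le1/2$, selection has a further limitation, even under the triangle inequality. Two rows may have similarity $1-2\epsilon$ in every column and share the same perturbed version $\tilde r$. No number of attributes then lets a selecting attack exceed similarity $1-2\epsilon$ with probability above $1/2$. Algorithm~1 comes arbitrarily close to $1-\epsilon$.

\section{Conclusions}

The worst-case amount of background knowledge needed to reconstruct a record is asymptotically $\ln N/I(\tau)$ for imprecise values. It is $\ln N/I(\tau,\eta)$ when some entries are wrong and the size of the record is known. An assessment of privacy that considers only attacks selecting a published row can therefore understate what the adversary learns.

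These thresholds are asymptotic in $N$. We have not optimized the lower-order terms, and we make no numerical claim about the Netflix data. We also leave open the exact threshold with wrong entries and unknown record size, and the threshold when the target may be absent from the released data.

\end{document}
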